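# A 2/5-Approximation Algorithm for the h-Hop Independently Submodular Maximization Problem With Any Fixed h

Claude

*Autonomous unpublished manuscript*

***Abstract*—The h-hop independently submodular maximization problem asks for K nodes that induce a connected subgraph and maximize a monotone submodular function, where the function is additive on node sets at least h hops apart. It models the deployment of connected UAV and sensor networks. Xu *et al.* obtained the approximation ratio $\frac{1-1/e}{2h+3}$, later improved to $\frac{1-1/e}{2h+2}$. We show that the ratio need not decrease with h. We give a deterministic $\frac25$-approximation algorithm whose running time on n nodes is $n^{O(h)}$ times a polynomial in the bit length of the function values. It is thus polynomial for every fixed h, although the constant in the exponent is very large. When h is part of the input, we obtain the ratio $\Omega(1/\log(h+1))$ in polynomial time, using a recent orienteering algorithm of Belgi and Nutov.**

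***Index Terms*—Connected submodular maximization, maximum connected coverage, budgeted connected dominating set, approximation algorithms.**

## I. INTRODUCTION

Suppose that K UAVs are to serve as many ground users as possible while forming a connected relay network. The number of users served is a submodular function of the chosen locations. This function is also local, since UAVs that are many hops apart have no user in common. The same two properties appear in sensor placement and in budgeted connected domination.

Xu *et al.* [1] captured these applications by the *h-hop independently submodular maximization problem*. Their main theorem gives the ratio $\frac{1-1/e}{2h+3}$ when $h\ge2$ and $2h+3\le\sqrt K$. Wang *et al.* [2] improved it to $\frac{1-1/e}{2h+2}$, the best ratio in terms of h that we know of. Without locality, the orienteering algorithm of Belgi and Nutov [3] yields the ratio $\Omega(1/\log K)$.

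The loss of order h has a simple cause. Greedily chosen nodes may lie $h-1$ hops from the optimal solution, and a separate path is paid for each of them. We choose small trees instead, and make them valuable enough that their connections are negligible.

### A. Main Contributions

(i) We give a deterministic $\frac25$-approximation algorithm that runs in polynomial time for every fixed h (Theorem 1). It needs no relation between h and K. For $h\ge2$, no polynomial-time algorithm has a constant ratio above $1-1/e$ unless P = NP, since maximum coverage [4] is the special case of a complete graph.

(ii) We give a deterministic $\Omega(1/\log(h+1))$-approximation algorithm that runs in polynomial time even when h is part of the input (Theorem 2). It uses the algorithm of [3] as a subroutine.

| Case | Xu *et al.* [1] | Wang *et al.* [2] | This paper |
|---|---|---|---|
| $h=3$ (connected domination) | 0.070 | 0.079 | 0.4 |
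| $h=4$ (UAV coverage) | 0.057 | 0.063 | 0.4 |
| any fixed $h$ | $\frac{1-1/e}{2h+3}$ | $\frac{1-1/e}{2h+2}$ | $\frac25$ |
| $h$ in the input | $\Omega(1/h)$ | $\Omega(1/h)$ | $\Omega(1/\log(h+1))$ |

These results concern approximability. The first algorithm is not practical, and we report no experiments.

Section II defines the problem and provides three tools. Section III presents the $\frac25$-approximation algorithm, and Section IV analyzes it. Section V treats unbounded h, and Section VI gives applications. Section VII discusses related work, and Section VIII concludes.

## II. PRELIMINARIES

### A. Network Model and Problem Definition

Let $G=(V,E)$ be a connected undirected graph with n nodes, and let $h\ge1$ be an integer. Two node sets *touch* if some node of one is fewer than h hops from some node of the other.

Let $f:2^V\to\mathbb Z_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$, and given by a value oracle. It is *h-hop independently submodular* if $f(X\cup X')=f(X)+f(X')$ whenever $X$ and $X'$ do not touch. Given such an $f$ and $1\le K\le n$, the problem is to maximize $f(S)$ over sets $S$ of K nodes with $G[S]$ connected. Denote the optimum by $OPT$. By monotonicity, it suffices to find a tree with at most $K-1$ edges.

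Write $f(X\mid A)=f(X\cup A)-f(A)$. We evaluate $f$ on a subgraph or a walk through its node set. The number of edges of a subgraph, or of steps of a walk, is denoted by $c(\cdot)$.

### B. Marginal Gains

*Lemma 1:* Let $B_1,\dots,B_m$ be node sets with union $A$, and let $\gamma_i=f(B_i\mid B_1\cup\dots\cup B_{i-1})$.

(a) For every index set $I$, we have $f(\bigcup_{i\in I}B_i)\ge\sum_{i\in I}\gamma_i$.

(b) For every node set $X$, the sum $\Gamma$ of the gains $\gamma_i$ of the sets $B_i$ touching $X$ is at least $f(X)-f(X\mid A)$.

*Proof:* Part (a) follows from submodularity alone. For (b), let $A'$ be the union of the sets that do not touch $X$. By independence and (a),
$$f(X\cup A)\ge f(X\cup A')=f(X)+f(A')\ge f(X)+f(A)-\Gamma.\qquad\square$$

### C. Tree Decomposition

We use a standard decomposition into clusters with two boundary nodes; see [5].

*Lemma 2:* Let $T$ be a rooted tree, $M$ a node set containing its root, and $m\ge1$ an integer. In polynomial time we can find a set $Y\supseteq M$ of *ends*, closed under lowest common ancestors, and a partition of $E(T)$ into subtrees, called *pieces*, such that:

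- each piece has at most $m$ edges and contains one or two ends;
- different pieces meet only at ends;
- the numbers of ends and of pieces are each at most $4|M|+6c(T)/m$.

*Proof:* While some node has at least $m$ remaining edges below it, mark a deepest such node and delete those edges. At most $c(T)/m$ nodes are marked. Let $Y$ be the closure of $M$ and the marked nodes under lowest common ancestors. Then $|Y|\le2|M|+2c(T)/m$.

Cut $T$ at every node of $Y$. Each part has a single top edge and, by the marking rule, fewer than $m$ further edges. By closure, it contains at most one end other than its top node. Exactly $|Y|-1$ parts have two ends.

Merge one-ended parts at the same end whenever their union has at most $m$ edges. Afterwards, all but one of these parts at each end have more than $m/2$ edges. This leaves at most $2|Y|+2c(T)/m$ pieces. □

The *spine* of a piece $X$ is the path between its ends. Its length is $d(X)$, which is zero for a one-ended piece. The spines together form the minimal subtree of $T$ containing $Y$.

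### D. A Prize-Collecting Problem With Anchors

Let $H$ be a connected undirected multigraph with edge costs $\kappa\ge0$ and node prizes $\pi\ge0$. Let $Z$ be a nonempty set of nodes of prize zero, called *anchors*.

A *walk system* is a family of walks with endpoints in $Z$ whose endpoint pairs form a connected graph on $Z$. Its cost counts edges with multiplicity, and its prize counts each visited node once.

The next lemma adapts the algorithm of Dezfuli *et al.* [6], who treat walks starting at one root.

*Lemma 3:* In polynomial time we can find a tree $F$ containing $Z$ such that $\pi(F)-\kappa(F)\ge\pi(\mathcal W)-\kappa(\mathcal W)$ for every walk system $\mathcal W$.

*Proof:* Fix $\rho\in Z$ and pass to the complete digraph of shortest-path costs. Regard $\pi(v)$ as a penalty for missing $v$, and give anchors infinite penalty. The *total cost* of a solution is its arc cost plus its penalties. Orient the walks so that every anchor is reached from $\rho$ by concatenating whole walks.

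For arbitrary nonnegative arc costs, we construct an arborescence rooted at $\rho$ whose total cost is at most that of every such directed system. We use induction on the number of nodes, the case of one node being trivial.

For each $v\ne\rho$, subtract
$$y_v=\min\{\pi(v),\ \min_{u\ne v}\kappa(u,v)\}$$
from $\pi(v)$ and from every arc entering $v$. The total cost of an arborescence falls by exactly $\sum_v y_v$. That of a system falls by at least this amount, since the system enters every visited node other than $\rho$. It therefore suffices to solve the reduced instance.

*Case (i): some $v\ne\rho$ has penalty zero.* Then $v\notin Z$. Delete $v$ and replace each $\kappa(u,w)$ by $\min\{\kappa(u,w),\kappa(u,v)+\kappa(v,w)\}$. Shortcutting does not increase the total cost of a system. Solve the smaller instance, expand its arcs, and take a spanning arborescence of the result.

*Case (ii): every $v\ne\rho$ has an entering arc of cost zero.* If these arcs contain a spanning arborescence, return it. Otherwise they contain a cycle avoiding $\rho$. Contract the cycle, add its penalties, and make the new node an anchor if the cycle contains one. Every system becomes a system of no greater total cost. Solve the smaller instance and, if the new node is reached, expand the cycle at no cost.

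Finally, expand the shortest paths in $H$ and take a spanning tree. □

## III. APPROXIMATION ALGORITHM

### A. Basic Idea

Most of the work concerns the following *relaxed problem*, for a fixed $\delta>0$. We are given a root $\rho$ and an integer $k\ge1$. Let $O$ be a most valuable tree that contains $\rho$ and has at most $k$ edges. We must find a tree that contains $\rho$, has at most $(1+\delta)k$ edges, and has value at least $0.401f(O)$.

We guess a constant number of anchors spread over $O$ and charge a price $\lambda$ per edge. We greedily select small trees whose marginal value exceeds their price, and treat them as prizes. The parts of $O$ that touch selected trees can be crossed almost for free through those trees. The other parts have low value per edge, and we subtract their value from the cost of crossing them. Lemma 3 then gives a tree with a good balance of value and size.

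Mixing trees obtained at different prices brings the size close to $k$. Four calls to the relaxed problem then give a solution that meets the budget exactly.

### B. Parameters

Choose $\varepsilon>0$ sufficiently small in terms of $\delta$, with $1/\varepsilon$ an integer. Except in running times, $O(\cdot)$ hides only absolute constants. Put
$$J=\frac2\varepsilon+1,\qquad L=h\,\varepsilon^{-3\varepsilon^{-J}},\qquad \eta=\varepsilon^3,\qquad \zeta=\tfrac12\eta^6\,3^{-1/\eta^2},\qquad r=\lfloor\zeta k/2\rfloor,$$
and $\theta_j=(1+\varepsilon)^j$.

We may assume $k<n$. If $k<28L/\zeta$, enumeration solves the relaxed problem exactly in time $n^{O(h)}$. Otherwise we consider anchor sets $Z\ni\rho$ with $|Z|\le28/\zeta$. Then
$$L\le r,\qquad |Z|\,L\le k.\tag{1}$$

Let $U$ be the set of nodes within $r$ hops of $Z$. We discard $Z$ unless $G[U]$ is connected. A *block* is a tree in $G[U]$ with at most $L$ edges, possibly a single node.

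### C. Constructing a Tree for One Price

Given a price $\lambda>0$, let $g=f/\lambda$. The following procedure also takes indices $i_1,\dots,i_J\in\{1,\dots,1/\varepsilon\}$.

**Algorithm 1: Block selection**

1. Set $A\leftarrow\emptyset$ and $[a,b]\leftarrow[h,L]$.
2. For each *level* $j=J,J-1,\dots,1$:
   - Put $\tau_i=b(a/b)^{i\varepsilon}$ for $0\le i\le1/\varepsilon$.
   - Run *stages* $i=0,1,\dots,i_j$. In stage $i$, while some block $B$ satisfies $g(B\mid A)\ge\max\{\theta_jc(B),\tau_i\}$, select it, record $\gamma(B)=g(B\mid A)$, and add its nodes to $A$.
   - Set $A_j^+\leftarrow A$. Undo all selections of stage $i_j$, and then set $A_j\leftarrow A$.
   - Set $[a,b]\leftarrow[\tau_{i_j},\tau_{i_j-1}]$.

A selected block is *kept* if its selection is not undone. From now on $a$ and $b$ denote their final values, and $\ell=a/\varepsilon$. Each level raises $b/a$ to the power $\varepsilon$, and every threshold is $h$ times a nonnegative integer power of $1/\varepsilon$. Hence $\ell$ is an integer and
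$$h\le a=\varepsilon\ell,\qquad b=\ell/\varepsilon^2\le L.$$

The intervals $[a,b]$ are nested. Consequently, every kept block has $\gamma(B)\ge b$, and
$$g(X\mid A_j^+)\le\theta_jc(X)+a\quad\text{for every block }X\text{ and level }j.\tag{2}$$

We build a multigraph $H$ on the nodes of $U$, which have prize zero, and one new node for each kept block $B$, with prize
$$\pi(B)=\frac{\gamma(B)}{1+\varepsilon}-c(B)\ge0.$$
It has three kinds of edges.

- Every edge of $G[U]$ is an *ordinary edge* of cost 1.
- A *link* of cost 0 joins each kept block to each node of $U$ within $2\ell$ hops of it.
- Every walk $Q$ in $G[U]$ that has at most $2\ell$ steps and does not touch $A_1$ gives a *connector* between its endpoints. Its cost is
$$\kappa(Q)=(1+\varepsilon)c(Q)+2a-g(Q\mid A_1^+).$$
This is nonnegative by (2), applied to a spanning tree of $Q$.

Apply Lemma 3 to $H$ and $Z$. Repeatedly delete leaves that are neither anchors nor blocks, and call the resulting tree $F$. Scan $F$ away from $\rho$, growing a connected subgraph $S$ of $G$ from $\{\rho\}$ as follows.

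- For an ordinary edge, add that edge.
- For a link between $v$ and $B$, add $B$ and a shortest path between $v$ and $B$.
- For a connector $Q$, directed away from $\rho$, let $Q_0$ be the prefix ending at the last node of $Q$ that touches the current $S$. Add a shortest path from $S$ to that node, and then the rest of $Q$. Let $Q'$ be the possibly empty set of nodes that follow $Q_0$.

The output is a spanning tree $T$ of $S$.

### D. Approximation Algorithm

**Algorithm 2: The relaxed problem**

1. For every anchor set $Z$:
   - Compute a smallest tree $T_0$ that contains $Z$ and uses only nodes within $2r$ hops of $Z$, by the Dreyfus–Wagner algorithm [7]. Put $s=c(T_0)$, and discard $Z$ if $s>k$.
   - Form a *pool* consisting of $T_0$ and the trees of Section III-C for all index vectors and all prices $\lambda=(\varepsilon/n)(1+\varepsilon)^i\le2f(V)$, $i=0,1,\dots$.
   - Obtain a candidate from the pool by Lemma 8 below.
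2. Return the most valuable tree with at most $(1+\delta)k$ edges among the candidates and $\{\rho\}$.

For a connected node set $S$, to *extend $S$ with budget $k$* means the following. Contract $S$ to a root, run Algorithm 2 with the function $f(\cdot\mid S)$, hop parameter $2h$ and budget $k$, and add the returned nodes to $S$.

**Algorithm 3: The h-hop independently submodular maximization problem**

1. Put $k=K-1$. If $k<12^{501}$, solve the problem by enumeration and stop.
2. Put $\delta=12^{-500}/4$ and $k_i=12^{501-i}\lfloor k/12^{501}\rfloor$ for $1\le i\le501$.
3. For every $\rho\in V$ and $1\le i\le500$, start from $S=\{\rho\}$. Extend $S$ three times with budget $2k_{i+1}$, and then once with budget $k-k_i$.
4. Take the most valuable set found, and add adjacent nodes until it has K nodes.

## IV. ANALYSIS OF THE APPROXIMATION ALGORITHM

We first analyze Algorithm 2. We may assume that $O$ has an edge and that $f(O)\ge1$.

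Apply Lemma 2 to $O$ with $M=\{\rho\}$ and $m=r$, and let $Z$ be the set of ends. Since $r\ge\zeta k/4$, we have $|Z|\le28/\zeta$. Moreover, $O$ lies in $G[U]$, and $G[U]$ is connected. We analyze this choice of $Z$.

The *skeleton* is the minimal subtree of $O$ containing $Z$. All its branching nodes belong to $Z$. Its number of edges $s'$ satisfies $s\le s'\le k$. Write $\alpha_t=1-e^{-t}$.

**Proof roadmap:** Lemma 4 shows that the prizes and costs of $H$ are realized in $G$. Lemmas 5 and 6 compare the resulting tree with $O$. Lemmas 7 and 8 turn this comparison into a solution of the relaxed problem. Theorem 1 removes the excess budget.

### A. The Tree Constructed for One Price

*Lemma 4:* The tree $T$ of Section III-C contains $Z$ and lies within $2r$ hops of $Z$. For every walk system $\mathcal W$ in $H$,
$$g(T)-c(T)\ge\pi(\mathcal W)-\kappa(\mathcal W)-2\varepsilon^2k.$$

*Proof:* Every added node lies within $2\ell\le r$ hops of $U$, and every anchor is reached. This proves the first statement.

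A connector $Q$ adds at most $h+c(Q)-c(Q_0)$ edges. By submodularity and (2),
$$g(Q')\ge g(Q\mid A_1^+)-g(Q_0\mid A_1^+)\ge g(Q\mid A_1^+)-(1+\varepsilon)c(Q_0)-a.$$
Since $h\le a$, the number of added edges minus $g(Q')$ is at most $\kappa(Q)$.

The set $Q'$ touches neither $A_1$ nor any earlier set $Q'$. Independence and Lemma 1(a) therefore give
$$g(T)\ge\sum_{B\in F}\gamma(B)+\sum_{Q\in F}g(Q').$$

In the tree $F$ we have $\sum_v(\deg v-2)=-2$, and all leaves are anchors or blocks. Hence the number of links, which is the sum of the block degrees, is at most twice the number of blocks plus $|Z|$. Each link adds a path of at most $2\ell$ edges. Thus
$$g(T)-c(T)\ge\sum_{B\in F}\bigl(\gamma(B)-c(B)-4\ell\bigr)-\kappa(F)-2\ell|Z|.$$

Each summand is at least $\pi(B)$, because $4\ell\le4\varepsilon^2\gamma(B)$. Also, $\ell|Z|\le\varepsilon^2k$ by (1). Deleting leaves of prize zero preserves the guarantee of Lemma 3, which completes the proof. □

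Fix $\lambda$. We choose the indices of Algorithm 1 one level at a time. If all stages $0,\dots,1/\varepsilon$ of level $j$ were run, the values $g(O\mid A)$ after these stages would be nonincreasing and lie in $[0,g(O)]$. Choose $i_j\ge1$ so that stage $i_j$ lowers this value by at most $\varepsilon g(O)$.

The difference
$$g(X\mid A_j)-g(X\mid A_j^+)=g(A_j^+\mid A_j)-g(A_j^+\mid A_j\cup X)$$
is nondecreasing in $X$. Therefore
$$g(X\mid A_j)\le g(X\mid A_j^+)+\varepsilon g(O)\quad\text{for all }X\subseteq V(O).\tag{3}$$

Now decompose $O$ by Lemma 2 with $M=Z$ and $m=\ell$. Each piece is a block. By (1), the number $p$ of pieces is at most $10k/\ell$, so $ap\le10\varepsilon k$.

Order the pieces arbitrarily, and let $w(X)$ be the marginal $g$-value of a piece $X$ in this order. We extend $w$, $c$ and $d$ to families of pieces by summation. Put $\Delta=\varepsilon(k+g(O))$.

*Lemma 5:* Let $\mathcal X$ be a family of pieces, and choose $t_X\in\{1,2\}$ for each $X\in\mathcal X$. The kept blocks that touch a piece of $\mathcal X$ have total prize at least
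$$\sum_{X\in\mathcal X}\bigl(\alpha_{t_X}w(X)-t_Xc(X)\bigr)-O(\Delta).$$

*Proof:* For $2\le i\le J$, put $\omega_i=1/\theta_{i-1}-1/\theta_i=\varepsilon/\theta_i$. A kept block of level $j$ has
$$\pi(B)\ge\Bigl(\frac1{\theta_1}-\frac1{\theta_j}\Bigr)\gamma(B)=\sum_{i=2}^j\omega_i\gamma(B).$$
The total prize in question is thus at least $\sum_i\omega_i\Gamma_i$, where $\Gamma_i$ is the total gain of the touching blocks of level at least $i$.

Let $\mathcal X_i$ consist of the pieces $X\in\mathcal X$ with $i\le t_X/\varepsilon+1$, and let $W_i$ be their union. The kept blocks of level at least $i$ come first in the selection order, and their union is $A_i$. Lemma 1, (3) and (2) give
$$\Gamma_i\ge g(W_i)-g(W_i\mid A_i)\ge w(\mathcal X_i)-\theta_ic(\mathcal X_i)-ap-\varepsilon g(O).$$
Multiply by $\omega_i$ and sum. The lemma follows from $\sum_i\omega_i<1$ and
$$\sum_{i=2}^{t/\varepsilon+1}\omega_i=\alpha_t-O(\varepsilon),\qquad \sum_{i=2}^{t/\varepsilon+1}\omega_i\theta_i=t.\qquad\square$$

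*Lemma 6:* There is an absolute constant $C\ge1$ with the following property. Put $k'=(1+C\varepsilon)k$. For every price $\lambda$, some index vector gives a tree $T$ with
$$\frac{f(T)-\lambda(c(T)-s)}{\alpha_1}+\frac{2\lambda(k'-s)}{\alpha_2}\ge(1-C\varepsilon)f(O).\tag{4}$$

*Proof:* Use the indices chosen above. Call a piece *near* if it touches $A_1$, and *far* otherwise. Call it *skeletal* if it has two ends and its spine lies in the skeleton.

Let $\mathcal N_1$ and $\mathcal F_1$ be the near and the far skeletal pieces. Let $\mathcal N_2$ be the other near pieces, and let $\mathcal F$ be all far pieces. Then $s'=d(\mathcal N_1)+d(\mathcal F_1)$.

Every kept block touching a near piece is linked to each end of that piece, since $\ell+h\le2\ell$. We can therefore cross a near piece in $H$ at cost zero while visiting all these blocks.

A far piece $X$ can be crossed along its spine at cost $d(X)$. It can also be crossed by a connector that visits all of $X$ in $2c(X)-d(X)$ steps. The cost of this connector is at most
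$$2c(X)-d(X)-g(X\mid A_1^+)+2\varepsilon c(X)+2a.$$
The union of the far pieces does not touch $A_1$. By (3) and Lemma 1(a),
$$\sum_{X\in\mathcal F}g(X\mid A_1^+)\ge w(\mathcal F)-\varepsilon g(O).$$

Cut the skeleton at $Z$. Since its branching nodes lie in $Z$, this gives paths whose endpoint pairs form a tree on $Z$. If $Z=\{\rho\}$, use the trivial path. We build two walk systems from these paths. Put
$$P=g(T)-c(T),\qquad u=c(\mathcal N_1)-d(\mathcal N_1)\ge0.$$

*First system.* Follow each path, crossing near pieces through their blocks and far pieces along their spines. The cost is $d(\mathcal F_1)$. Lemma 4, and Lemma 5 with $t_X=1$ on $\mathcal N_1$, give
$$P+s'\ge\alpha_1w(\mathcal N_1)-u-O(\Delta).\tag{5}$$

*Second system.* Cross the far skeletal pieces by their connectors instead. Insert depth-first excursions that cross every non-skeletal piece and return. In an excursion, a far piece is crossed by its connector, and the return follows its spine. The total cost is at most
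$$2c(\mathcal F)-d(\mathcal F_1)-w(\mathcal F)+O(\Delta).$$
Apply Lemma 5 with $t_X=1$ on $\mathcal N_1$ and $t_X=2$ on $\mathcal N_2$. We have
$$c(\mathcal N_2)+c(\mathcal F)-d(\mathcal F_1)=c(O)-s'-u,\qquad w(\mathcal N_2)+w(\mathcal F)=g(O)-w(\mathcal N_1).$$
Hence Lemma 4 gives
$$P+s'\ge\alpha_1w(\mathcal N_1)-u+\alpha_2\bigl(g(O)-w(\mathcal N_1)\bigr)-2(k-s'-u)-O(\Delta).\tag{6}$$

Add $1/\alpha_1-1/\alpha_2$ times (5) to $1/\alpha_2$ times (6). The terms in $w(\mathcal N_1)$ cancel, and $u$ has coefficient $2/\alpha_2-1/\alpha_1>0$. Thus
$$\frac{P+s'}{\alpha_1}+\frac{2(k-s')}{\alpha_2}\ge g(O)-O(\Delta).$$
The left side decreases with $s'$, so we may replace $s'$ by $s$. Multiply by $\lambda$ and absorb the error $O(\varepsilon\lambda k)$ into $k'$ to obtain (4). □

### B. Mixing Two Trees

We use the swap rounding theorem of Chekuri, Vondrák and Zenklusen [8]. For every convex combination $x$ of spanning trees of a multigraph, there is a random spanning tree $R$ with edge marginals $x$ and pairwise nonpositive covariances. Moreover, for every monotone submodular $\phi$, the expectation of $\phi(R)$ is at least the expectation of $\phi$ under independent sampling with marginals $x$.

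*Lemma 7:* Let $T_1,T_2$ be trees containing $\rho$, each with at most $k/\eta$ edges. Suppose every node of either tree is within $\zeta k$ hops of the other tree. For $q\in[0,1]$, we can find in polynomial time a tree $T$ containing $\rho$ with
$$c(T)\le(1-q)c(T_1)+qc(T_2)+O(\eta k),$$
$$f(T)\ge(1-q)^2f(T_1)+qf(T_2)-4\eta f(T_1\cup T_2).$$

*Proof:* Root both trees at $\rho$. The *height* of a node is its largest tree distance to a descendant. Let $n_j$ be the total number of nodes of height exactly $j$ in the two trees. We have $\sum_jn_j\le4k/\eta$, while
$$\sum_{\zeta k\le j\le\eta^6k}\frac1j\ge\ln\frac{\eta^6}{2\zeta}\ge\eta^{-2}.$$
Some integer $j$ in this range therefore satisfies $jn_j\le4\eta k$.

Decompose each tree by Lemma 2, with $m=\lceil\eta^4k\rceil$ and with $M$ consisting of the root and the nodes of height $j$. There are $O(n_j+\eta^{-5})$ ends and pieces. Every node is within $j$ hops of an ancestor that is the root or has height at least $j$. Such an ancestor is an end or lies on a spine.

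Join every end of each tree to an end or a spine node of the other tree by a path of at most $\zeta k+j\le2j$ edges. Call these paths *bridges*. Their total length is $O(jn_j+j\eta^{-5})=O(\eta k)$.

Whenever a bridge arrives in the interior of a spine, make that node an end and split the piece there into two pieces. These new ends need no further bridges. Since $n_j\le4\eta/\zeta$, the number of pieces is bounded in terms of $\eta$ alone.

Form a multigraph whose nodes are the ends of the two trees, with the endpoints of each bridge identified, and whose edges are the pieces. Each of its nodes contains an end of both trees. The pieces of either tree thus form a connected spanning subgraph. Choose a spanning tree $R_1$ among the pieces of $T_1$, and $R_2$ among those of $T_2$.

Apply swap rounding to $(1-q)\mathbf 1_{R_1}+q\mathbf 1_{R_2}$. Include every piece outside $R_1\cup R_2$ independently, with probability $1-q$ for $T_1$ and $q$ for $T_2$. The chosen pieces and all the bridges form a connected subgraph of $G$ containing $\rho$.

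Sampling the members of a family independently with probability $q$ retains, in expectation, at least a $q$ fraction of its marginal value. Let $D$ be the union of $\{\rho\}$ and an independent $(1-q)$-sample of the pieces of $T_1$. By the swap rounding theorem, our subgraph has expected value at least
$$\mathbb E\bigl[(1-q)f(D)+qf(D\cup T_2)\bigr]\ge(1-q)^2f(T_1)+qf(T_2).$$

The total size of the chosen pieces has mean $(1-q)c(T_1)+qc(T_2)$ and variance at most $2mk/\eta\le4\eta^3k^2$. By Chebyshev's inequality, it exceeds its mean by more than $\eta k$ with probability at most $4\eta$. Discarding those outcomes loses at most $4\eta f(T_1\cup T_2)$ of the expected value of the chosen pieces together with $\rho$.

Some outcome therefore satisfies both bounds. We find one by enumerating the subsets of pieces, and take a spanning tree. □

*Lemma 8:* From the pool of $Z$, we can find in polynomial time a tree that contains $\rho$, has at most $(1+O(\varepsilon))k$ edges, and has value at least $(0.4012-O(\varepsilon))f(O)$.

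*Proof:* We choose a line $c\mapsto\sigma+\mu(c-s)$ lying on or above all points $(c(T),f(T))$ of the pool.

- If some most valuable pool tree has at most $k'$ edges, take the horizontal line through it.
- Otherwise take the line of the upper convex hull through pool trees $T_1,T_2$ with $c(T_1)\le k'<c(T_2)$. Then $1/n\le\mu\le f(V)$, by integrality.

In both cases $\sigma\ge f(T_0)\ge0$. Put $\nu=\mu(k'-s)$.

If $\mu>0$, choose a price $\lambda\in[\mu,(1+\varepsilon)\mu]$ used by Algorithm 2. If $\mu=0$, choose $\lambda=\varepsilon/n$. Every pool tree has at least $s$ edges, so it satisfies $f(T)-\lambda(c(T)-s)\le\sigma$. Lemma 6, together with $f(O)\ge1$ and $k<n$, gives
$$\frac\sigma{\alpha_1}+\frac{2\nu}{\alpha_2}\ge(1-O(\varepsilon))f(O).$$
Both $0.64\alpha_1$ and $0.928\alpha_2/2$ exceed $0.4012$. It therefore suffices to find a tree with at most $k'+O(\varepsilon k)$ edges and value at least
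$$(1-O(\varepsilon))(0.64\sigma+0.928\nu).$$
If $\mu=0$, the pool already contains one. Assume $\mu>0$.

*Case (i): $c(T_2)>k/\varepsilon$.* Decompose $T_2$ by Lemma 2 with $M=\{\rho\}$ and $m=\lceil\varepsilon k\rceil$. Each piece $X$ can be joined to $Z\subseteq V(T_1)$ with at most $2r\le\varepsilon^2k$ edges. Give it weight $c(X)+2r$. The total weight is at most $(1+O(\varepsilon))c(T_2)$.

Assign the pieces their marginal gains over $T_1$ in a fixed order. These gains sum to at least
$$f(T_2)-f(T_1)=\mu\bigl(c(T_2)-c(T_1)\bigr)\ge(1-O(\varepsilon))\mu c(T_2).$$
Attach pieces to $T_1$ in nonincreasing order of gain per weight, until their weight first reaches $k'-c(T_1)$. The result has at most $k'+O(\varepsilon k)$ edges. By Lemma 1(a), its value is at least
$$f(T_1)+(1-O(\varepsilon))\mu\bigl(k'-c(T_1)\bigr)\ge(1-O(\varepsilon))(\sigma+\nu).$$

*Case (ii): $c(T_2)\le k/\varepsilon$.* Put
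$$x=\frac{c(T_1)-s}{k'-s},\qquad y=\frac{c(T_2)-s}{k'-s},\qquad z=\frac1y.$$
Then $0\le x\le1<y\le\varepsilon^{-2}$, $f(T_1)=\sigma+\nu x$ and $f(T_2)=\sigma+\nu y$.

All pool trees contain $Z$ and lie within $2r\le\zeta k$ hops of it. We apply Lemma 7 twice: to $(T_0,T_2)$ with $q=z$, and to $(T_1,T_2)$ with $q=(1-x)/(y-x)$. Both results have at most $k'+O(\eta k)$ edges. In both, the error in value is at most $8\eta f(T_2)=O(\varepsilon)(\sigma+\nu)$.

Up to this error, the first result has value at least
$$V_1=z\sigma+\nu.$$
For the second, $(1-q)x+qy=1$ implies $q(1-q)xy\le\frac14$. Up to the same error, its value is at least
$$\sigma+\nu-q(1-q)(\sigma+\nu x)\ge\tfrac34\sigma+\bigl(1-\tfrac z4\bigr)\nu=:V_2.$$

Suppose that $V_1$ and $V_2$ are both less than $0.64\sigma+0.928\nu$. Then
$$0.072\nu<(0.64-z)\sigma,\qquad 0.11\sigma<\tfrac14(z-0.288)\nu.$$
These inequalities force $\sigma,\nu>0$. Multiplying them gives
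$$0.00792<\tfrac14(0.64-z)(z-0.288)\le\tfrac14(0.176)^2=0.007744,$$
a contradiction. The better of the two trees is therefore as required. □

For sufficiently small $\varepsilon$, Lemma 8 shows that Algorithm 2 solves the relaxed problem.

### C. Analysis of the Approximation Ratio

*Theorem 1:* Let $G$ be a connected graph with n nodes, let $f:2^V\to\mathbb Z_{\ge0}$ be h-hop independently submodular, and let $1\le K\le n$. Algorithm 3 deterministically finds a connected set $S$ of K nodes with $f(S)\ge\frac25OPT$. It uses $n^{O(h)}\log^{O(1)}(2+f(V))$ time and oracle calls, which is polynomial for every fixed h.

*Proof:* Assume $k=K-1\ge12^{501}$, since otherwise the algorithm is exact.

*The extensions are valid.* Let $X,X'$ be at least $2h$ hops apart in $G/S$. One of them, say $X'$, is at least $h$ hops from the contracted node. In $G$, the set $X'$ then does not touch $X\cup S$. Hence
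$$f(X\cup X'\mid S)=f(X\mid S)+f(X')=f(X\mid S)+f(X'\mid S).$$
So $f(\cdot\mid S)$ is $2h$-hop independently submodular on $G/S$.

In particular, suppose a tree $W$ meets $S$ and fits the budget of an extension. Then the extended set has value at least
$$f(S)+0.401f(W\mid S)\ge0.599f(S)+0.401f(W).\tag{7}$$

*The solutions are feasible.* For $i\le500$ we have $k_i=12k_{i+1}$ and $k_i\ge2\delta k$. The four extensions add at most
$$(1+\delta)(6k_{i+1}+k-k_i)=(1+\delta)(k-k_i/2)\le k$$
nodes to $\{\rho\}$.

*One solution has value at least $\frac25OPT$.* Let $T^*$ be a spanning tree of an optimal solution, rooted at a centroid. A *branch* consists of a node together with some of its child subtrees and the edges to them. Each child of the centroid accounts for at most $(k+1)/2$ edges. Hence $T^*$ splits into two edge-disjoint branches at the centroid, each with at least $k/4$ edges.

A branch with at least $m\ge1$ edges contains a branch with between $m$ and $2m$ edges. To see this, take a deepest node with at least $m$ edges below it, and collect child subtrees until $m$ edges are reached. Inside the two initial branches we thus obtain chains of branches
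$$X_1\supseteq\dots\supseteq X_{501},\qquad X'_1\supseteq\dots\supseteq X'_{501},$$
where $X_i$ and $X_i'$ each have between $k_i$ and $2k_i$ edges.

The numbers $\beta_i=\max\{f(X_i),f(X_i')\}$ are nonincreasing and lie in $[0,OPT]$. Some $i\le500$ therefore has $\beta_i-\beta_{i+1}\le OPT/500$. By symmetry, assume $\beta_{i+1}=f(X'_{i+1})$. Consider the run with this $i$ and a root $\rho$ in $X'_{i+1}$.

By (7) with $W=X'_{i+1}$, the first three extensions give
$$f(S)\ge(1-0.599^3)\beta_{i+1}\ge0.78\beta_{i+1}.$$
Remove the branch $X_i$ from $T^*$, keeping its top node. The remaining tree contains $\rho$, has at most $k-k_i$ edges, and has value at least $OPT-\beta_i$. By (7), the last extension gives value at least
$$0.599\cdot0.78\,\beta_{i+1}+0.401(OPT-\beta_i)\ge0.401\Bigl(1-\frac1{500}\Bigr)OPT\ge\frac25OPT.$$

*Running time.* The numbers $\delta,\varepsilon,\eta,\zeta$ and $J$ are absolute constants, so $L=O(h)$. There are $n^{O(1)}$ anchor sets, $O(1)$ index vectors, and $O(\log(n(2+f(V))))$ prices. The Dreyfus–Wagner algorithm is polynomial for a constant number of anchors. Blocks and connectors can be listed in time $n^{O(h)}$, and each stage selects at most n blocks. All remaining steps are polynomial in the size of $H$. □

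## V. A POLYNOMIAL-TIME ALGORITHM FOR UNBOUNDED h

Belgi and Nutov [3, Theorem 3(i)] give a deterministic polynomial-time algorithm for the following task. The input is a graph, two endpoints, a length budget, a normalized monotone submodular reward, and an integer $t$. The algorithm returns a walk between the endpoints within the budget. Its reward is at least a $1/O(\log(t+1))$ fraction of the reward of any set of at most $t$ nodes lying on one such walk.

Doubling a tree gives a closed walk. We apply their algorithm to closed walks from every node, with budget $2m$ and $t=m+1$. This gives a tree with at most $2m$ edges whose reward is at least $1/\varphi_m$ times that of every tree with at most $m$ edges, where $1\le\varphi_m=O(\log(m+1))$.

*Theorem 2:* The h-hop independently submodular maximization problem has a deterministic $\Omega(1/\log(h+1))$-approximation algorithm that runs in polynomial time when h is part of the input.

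*Proof:* Put $k=K-1$; the case $k=0$ is trivial. If $k<h$, use the subroutine with $m=k$. Lemma 2 splits its output into at most 16 trees with at most $k$ edges each, and we return the best one.

Assume $k\ge h$. Starting from $A=\emptyset$, repeatedly call the subroutine with $m=h$ and reward $f(\cdot\mid A)$, and add the returned tree to $A$. Stop when the gain is zero. This takes at most $n+1$ calls, and at the end $f(V\mid A)=0$.

Order the nodes by the time they entered $A$, with the other nodes last. Give each node its marginal value in this order as its profit. By Lemma 1(a), the value of every set is at least its profit. The new nodes of each selected tree have total profit equal to its gain.

By Lemma 2, an optimal tree $T^*$ splits into at most $N=\lceil10k/h\rceil$ pieces with at most $h$ edges. Let $\Gamma_i$ be the total gain of the first $i$ selected trees that touch $T^*$. When the next such tree is selected, Lemma 1(b) gives $f(T^*\mid A)\ge OPT-\Gamma_i$. Its gain is therefore at least $(OPT-\Gamma_i)/(N\varphi_h)$.

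If at least $N$ selected trees touch $T^*$, summing gives $\Gamma_N\ge OPT/(1+\varphi_h)$. Otherwise, Lemma 1(b) applied at termination shows that the touching trees have total gain at least $OPT$.

In either case, attach these at most $N$ trees to $T^*$. The result has at most $k+3hN\le34k$ edges and profit at least $OPT/(1+\varphi_h)$. By Lemma 2, some tree with at most $k$ edges has profit $\Omega(OPT/\varphi_h)$.

Finally, apply the constant-factor algorithm of Johnson, Minkoff and Phillips [9] for finding an unrooted tree of maximum additive profit within an edge budget. □

Using Theorem 1 up to a sufficiently large constant h, and Theorem 2 beyond it, gives one polynomial-time algorithm whose ratio exceeds $\frac{1-1/e}{2h+2}$ for every h.

## VI. APPLICATIONS

Xu *et al.* [1] show that the budgeted connected dominating set problem is a special case with $h=3$. They also obtain $h\le4$ for their models of UAV, sensor, router and wireless charger placement, in which the service range is at most the communication range. Theorem 1 gives a polynomial-time $\frac25$-approximation for each of these problems.

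The same ratio holds for budgeted connected domination with any fixed domination radius $R$. Two sets at least $2R+1$ hops apart dominate disjoint sets of nodes, so Theorem 1 applies with $h=2R+1$.

## VII. RELATED WORK

Khuller, Purohit and Sarpatwar [10] introduced greedy profit assignment for budgeted connected domination and obtained the ratio $\frac{1-1/e}{12}$. Lamprou *et al.* [11] refined it slightly. The closest works to ours are [1] and [2], which treat general h and improve the decomposition step. For additive profits, that is $h=1$, Paul *et al.* [12] give a 2-approximation for the unrooted budgeted tree problem.

For connected submodular maximization without locality, Kuo *et al.* [13] obtained the ratio $\Omega(1/\sqrt K)$. Cervenjak *et al.* [14] obtained $\Omega(\epsilon^3/R^\epsilon)$ for every fixed $\epsilon\in(0,1]$, where $R$ is the radius of an optimal tree. Their algorithm selects subtrees greedily, an idea that we also use. The logarithmic guarantee of [3] is used only in Theorem 2.

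### A. Technical Novelties

Several of our ingredients come from earlier work. Lemma 1(b) is the principle behind the profit assignments of [1] and [10]. Guessing anchors follows Arora and Karakostas [15]. Comparing a prize-collecting tree with walks goes back to Chaudhuri *et al.* [16], and Lemma 3 follows [6]. Guarantees that discount value and cost separately, as in Lemma 5, are familiar from [17]. The rounding in Lemma 7 is that of [8].

To our knowledge, three steps are new:

- Algorithm 1 finds a gap between scales. The kept blocks are valuable enough to pay for their links, yet they approximately satisfy the greedy inequalities for much smaller pieces.
- Connectors may claim overlapping value, because cutting an overlap saves enough edges to cover the value lost.
- Lemma 7 represents two nearby trees in one graphic matroid, so that they can be mixed without paying twice for connectivity.

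## VIII. CONCLUSION

For every fixed h, the h-hop independently submodular maximization problem has a polynomial-time $\frac25$-approximation algorithm. For unbounded h, the ratio $\Omega(1/\log(h+1))$ is attainable in polynomial time. It remains open to close the gap between $\frac25$ and $1-1/e$ for fixed $h\ge2$, and to obtain a comparable ratio with a practical running time.
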